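\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\text{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\text{KL}}

\begin{document}

\title{Uniformly valid fixed-width stopping rules for the Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative fixed-width rules end a Markov chain Monte Carlo simulation once each confidence interval is short compared with a posterior standard deviation. Their guarantees are limits for one target at a time, yet in practice one tolerance is used for all targets. We ask what a guarantee at a fixed tolerance costs for the deterministic scan Gibbs sampler, when the target on $\R^d$ is known only to be log-concave. For rules that see only the draws, the cost is exponential in $d$. We construct strongly log-concave targets, nearly equal to $\N(\one,I)$, on which the sampler appears to produce independent $\N(0,I)$ draws for $e^{cd}$ iterations, even across exponentially many overdispersed chains. The exponential order is exact. If the unnormalized log density is also recorded, the cost becomes polynomial. We give a relative fixed-width rule with finite sample coverage for every log-concave target and every starting point, with no smoothness assumption and no known mixing constant.
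\end{abstract}

\section{Introduction} \label{sec:intro}

Anyone who runs a Markov chain Monte Carlo (MCMC) simulation must decide when to end it. A fixed-width rule continues until a confidence interval is short enough \citep{gw,jhcn}. \citet{fg} proposed comparing the width with the posterior standard deviation. The tolerance $\epsilon$ is then free of units, and they recommend $\epsilon=0.02$ for general use. Their rule amounts to a threshold on effective sample size \citep{vfj}.

The theory behind this recommendation fixes the target and lets $\epsilon\to0$. Later work weakens the limit assumptions \citep{bgy}, or gives bounds in terms of drift and minorization constants \citep{lmn,pyz}. It does not tell us whether one tolerance is adequate for a class of targets whose constants are unknown. Some restriction on the class is needed, since a chain can miss a distant mode. Log-concavity is a natural choice. It excludes separated modes, it can be read off from the model, and it is a classical setting for the Gibbs sampler \citep{gilks}. The logistic regression posterior in \citet{fg} is an example.

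To state the problem, let $\pi\propto e^{-U}$ be a probability density on $\R^d$, where $U$ is convex and $\sX=\{U<\infty\}$ is open. Let $\theta_j$ and $\lambda_j$ be the mean and standard deviation of the $j$th coordinate. An \textit{update} redraws one coordinate from its full conditional. An \textit{iteration} updates coordinates $1,\dots,d$ in order, and $X^{(i)}$ is the state after $i$ iterations.

A rule consists of a stopping time $T$ and intervals $C_1,\dots,C_d$. Given $0<\epsilon\le1/2$ and $0<\delta<1$, we call it \textit{uniformly valid} if
\begin{equation} \label{eq:valid}
\Pr\left(T<\infty\text{ and, for some }j,\ \theta_j\notin C_j\text{ or width}(C_j)>\epsilon\lambda_j\right)\le\delta
\end{equation}
for every log-concave $\pi$ and all starting points in $\sX$. We call it \textit{draw-based} if it uses only the states of one or more independently run chains. The rule of \citet{fg} is draw-based. So are effective sample sizes and the diagnostic of \citet{gr}, when applied to the parameters.

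We show that a uniformly valid draw-based rule must run for $e^{cd}$ iterations on the standard Normal target, where the sampler is exact after one iteration. The reason is that other log-concave targets can imitate that output. Conversely, $e^{Cd}$ iterations suffice. We then show that recording $U(X^{(i)})$ removes the obstruction. With this one extra trace, there is a uniformly valid rule that terminates for every log-concave target. Beyond the mixing time, its cost is $\epsilon^{-2}$ times a polynomial in $d$ and the ratios of marginal to conditional standard deviations, up to logarithms.

Earlier negative results concern general Markov chains \citep{agt,bbm}, finite lists of diagnostics with an unrestricted kernel \citep{smola}, or independence samplers \citep{brown}. Ours fixes a standard sampler, allows only strongly log-concave targets, and covers every function of the draws. Error certificates computed from output are known for finite chains \citep{hsu} and for certain independence samplers \citep{hu}. Mixing bounds for random scan Gibbs samplers are known for smooth log-concave targets \citep{alz} and for convex bodies \citep{nrs}. These bounds require constants of the target as input.

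Section~\ref{sec:draws} gives the lower bound. Section~\ref{sec:density} gives finite sample intervals for expectations and quantiles, builds the stopping rule, and closes with a discussion. The longer proofs are in the appendices.

\section{Procedures based on the draws} \label{sec:draws}

Let $\varphi$ be the standard Normal density, $\one=(1,\dots,1)$, and $\|\cdot\|$ the total variation norm. The following result is proved in Appendix~\ref{app:forge}.

\begin{theorem} \label{thm:forge}
Let $M$ be an integer with $d<M\le e^{(d-2)/100}$. Fix any joint distribution for the starting points of at most $M$ chains, under which every coordinate has absolute value at least $16\sqrt{\log M}$. There is a finitely supported distribution on targets
\[
\pi(x)\propto\exp\{-|x|^2/2-V(x)\},
\]
with $V$ a maximum of finitely many affine functions, such that the following hold.
\begin{enumerate}
\item[(i)] Each target satisfies $\pi(x)\le\frac{M}{M-1}\varphi(x-\one)$ for all $x$.
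\item[(ii)] Draw one target from this distribution and run all the chains on it. The joint law of their first $\lfloor M/d\rfloor$ iterations is within $4/M$ in total variation of the law obtained with the target $\N(0,I)$.
\end{enumerate}
\end{theorem}

In Bayesian terms, the prior is $\N(0,I)$, the likelihood is log-concave, and the posterior is within $1/M$ of $\N(\one,I)$. The sampler nevertheless returns what look like independent draws from the prior. By (i) and the Cauchy--Schwarz inequality, $|\theta_j-1|\le(M-1)^{-1/2}$. Thus every estimated mean is wrong by about one posterior standard deviation.

\begin{corollary} \label{cor:lower}
Suppose a draw-based rule is uniformly valid, and the chains are started as in Theorem~\ref{thm:forge}. Then on the target $\N(0,I)$,
\[
\Pr(T\le M/d)\le2\delta+4/M .
\]
\end{corollary}

\begin{proof}
Let $F$ be the event that $T\le M/d$, $0\in C_1$, and $C_1$ has width at most $1/2$. On $\N(0,I)$, \eqref{eq:valid} gives $\Pr(F)\ge\Pr(T\le M/d)-\delta$. On each target in Theorem~\ref{thm:forge} we have $\theta_1>1/2$, so $\Pr(F)\le\delta$. Now apply (ii).
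\end{proof}

The starting points may be random and overdispersed, or they may all coincide. Any fixed starting points meet the condition after a translation of the target. For a sense of scale, when $d=2002$ the imitation lasts more than $240{,}000$ iterations. The rule of \citet{fg}, with $\epsilon=0.02$ at the 95\% level, asks for an effective sample size of about $38{,}000$.

\begin{remark}
The construction writes random sample paths into the level sets of $V$. The closest antecedent we know is \citet{bp}, who prescribe convex level sets in the plane to make exact coordinate descent fail to converge. We also use the fact that exponentially many random points in high dimension are in convex position \citep[see][]{bf}.
\end{remark}

\section{Procedures based on the log density} \label{sec:density}

The chains in Theorem~\ref{thm:forge} travel through a region of very low density while $U$ falls. We now show that a bound on this fall, together with the draws, is enough to bound the Monte Carlo error.

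\subsection{Expectations and quantiles}

Before a run of $n\ge3$ iterations, choose any box $B=\prod_j(c_j-R_j,c_j+R_j)$. After the run, compute the gain in log density and the relative jumps,
\[
W_n=\max_{0\le i\le n}\left\{U(X^{(0)})-U(X^{(i)})\right\},\qquad \Delta_{ij}=|X^{(i)}_j-X^{(i-1)}_j|/R_j .
\]
Let $r_n$ be the $\lceil n/20000\rceil$th smallest of the $nd$ numbers $\Delta_{ij}$, and define
\begin{equation} \label{eq:eta}
\eta_n=C_0\,\frac{d\,(W_n+d\log n)}{r_n\sqrt n}.
\end{equation}
We reset $\eta_n=\infty$ unless three conditions hold: the value at \eqref{eq:eta} is at most $1$, all of $X^{(0)},\dots,X^{(n)}$ lie in $B$, and $\Delta_{1j}\ge1/n$ for all $j$. Write $\bar g_n=n^{-1}\sum_{i=1}^ng(X^{(i)})$, and let $\bar X_{n,j}$ be the corresponding average of the $j$th coordinate.

\begin{theorem} \label{thm:cert}
There is an absolute constant $C_0$ such that, for every log-concave target, starting point in $\sX$, box $B$, and measurable $g:\sX\to[0,1]$,
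\[
\Pr\left(|\bar g_n-E_\pi g|>\eta_n\right)\le n^{-3}
\quad\text{and}\quad
\Pr\left(|\bar X_{n,j}-\theta_j|>\eta_nR_j\right)\le n^{-3}\quad\text{for each }j.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cert}. Nothing is assumed about $\pi(B)$, and the normalizing constant of $\pi$ is not needed.

Quantiles follow by inversion. Suppose a real function of the state has a continuous distribution under $\pi$, with $q$th quantile $\xi_q$ and empirical distribution function $\hat F_n$. Then $\{y:|\hat F_n(y)-q|\le\eta_n\}$ contains $\xi_q$ with probability at least $1-n^{-3}$. This requires neither a density estimate nor a functional central limit theorem.

\subsection{A relative standard deviation rule}

Divide the simulation into consecutive stages $k=0,1,\dots$ of $n_k=2^k\lceil4d/\delta\rceil$ iterations. Let $Q_{k,j}$ be the sample interquartile range of coordinate $j$ in stage $k$. For $k\ge1$, center the box at the sample medians of stage $k-1$ and take $R_j=Q_{k-1,j}\log^2n_k$. Compute $\eta_{n_k}$ and the averages from stage $k$ alone. We stop at the end of the first stage with
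\begin{equation} \label{eq:rule}
2\eta_{n_k}R_j\le\epsilon\,Q_{k,j}/6\quad\text{for all }j,
\end{equation}
and report the closed intervals $C_j=\bar X_{n_k,j}\pm\eta_{n_k}R_j$. Here $Q_{k,j}/6$ is a conservative estimate of $\lambda_j$.

Two quantities describe the cost, and the rule uses neither. Let $t_\gamma$ be the first $i$ at which the law of $X^{(i)}$ is within $\gamma$ of $\pi$ in total variation. Let $s_j(x)$ be the standard deviation of the $j$th full conditional, and put
\[
K=\sum_{j=1}^d\lambda_j\,E_\pi[1/s_j].
\]

\begin{theorem} \label{thm:rule}
The rule at \eqref{eq:rule} is uniformly valid. For every log-concave target and starting point it terminates with probability one. Moreover, there is an absolute constant $C$ such that, for $0<\gamma<1/4$,
\[
\Pr\left(T\le C\left\{t_\gamma+d/\delta+N\log^{10}N\right\}\right)\ge1-3\gamma,
\qquad\text{where }N=\frac{d^4K^2}{\gamma^2\epsilon^2}.
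\]
\end{theorem}

On $\N(0,I)$ we have $t_\gamma=1$ and $K=d$. The cost is then of order $d^6\epsilon^{-2}$ up to logarithms, in contrast to Corollary~\ref{cor:lower}.

With exponentially many draws, $W_n$ can be bounded without evaluating $U$. Hence the exponential order in Corollary~\ref{cor:lower} is exact.

\begin{proposition} \label{prop:upper}
There is a uniformly valid draw-based rule that, on $\N(0,I)$ and from any starting point, stops within $e^{Cd}\epsilon^{-5}\delta^{-1}$ iterations with probability at least $1/2$.
\end{proposition}

Both results are proved in Appendix~\ref{app:rule}.

\subsection{Discussion}

For the deterministic scan Gibbs sampler, log-concavity does not make the parameter traces trustworthy. Additional chains and better variance estimators do not change this. Recording the log posterior does, so we recommend that it be monitored together with any relative fixed-width rule.

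These are worst case results. The targets in Theorem~\ref{thm:forge} have very steep tails, and we do not claim that they are typical. The constant $C_0$ can be computed from the proof, but it is large, and the power of $d$ is not optimized. Thus \eqref{eq:rule} is not yet a practical replacement for batch means. Finally, Theorem~\ref{thm:forge} relies on the order of the updates being fixed in advance. We leave open the cost of draw-based rules under a random scan.

\appendix

\section{Proof of Theorem~\ref{thm:forge}} \label{app:forge}

\begin{lemma} \label{lem:glue}
Let $A_1,\dots,A_L\subset\R^d$ be compact and let $\psi_1,\dots,\psi_L$ be finite convex functions. Suppose that for each $i<L$ an affine function $\ell_i$ is positive on $A_i$ and negative on $A_{i+1}\cup\dots\cup A_L$. Set $\ell_L=0$. Then there are $w_i>0$ such that $V=\max_i(\psi_i+w_i\ell_i)$ equals $\psi_i+w_i\ell_i$ on $A_i$ for every $i$.
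\end{lemma}

\begin{proof}
Choose the weights in decreasing order of $i$. By compactness, a large $w_i$ makes the $i$th term exceed all later terms on $A_i$, and fall below the $k$th term on $A_k$ for each $k>i$.
\end{proof}

We use the lemma with $\pi\propto e^{-|x|^2/2-V}$. Consider a line in direction $j$ along which $\ell_i$ is constant. Let $\nu$ be the law on that line with density proportional to $e^{-x_j^2/2-\psi_i}$. Since $V\ge\psi_i+w_i\ell_i$, with equality on $A_i$,
\begin{equation} \label{eq:steer}
\|\pi(\,\cdot\mid x_{-j})-\nu\|\le1-\nu(A_i).
\end{equation}

\paragraph{The scripts.}
Put $b=4\sqrt{\log M}$ and $m=M^3$. Let $j_t$ be the coordinate changed by the $t$th update. For $k=0,\dots,m-1$, let $(z^{t,k})_{t\ge d}$ be independent copies of the state after $t$ updates of the Gibbs sampler for $\N(0,I)$. We call these sequences scripts. There are at most $M^4$ pairs $(t,k)$ with $d<t\le M$. For each of them define
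\[
\ell_{t,k}(x)=\sum_{j\notin\{j_{t-1},j_t\}}\left(z^{t,k}_j-z^{t+d,k}_j\right)\left(x_j-z^{t,k}_j\right).
\]
We claim that the following hold together, for all these pairs, with probability greater than $1-2/M$.
\begin{enumerate}
\item[(a)] Every $z^{t,k}$ lies in $(-b,b)^d$.
\item[(b)] $\ell_{t,k}(z^{s,k'})<0$ whenever $s\ge t$ and $(s,k')\ne(t,k)$.
\item[(c)] The set of $x\in[-b,b]^d$ where every $\ell_{t,k}$ is negative has $\N(\one,I)$ probability greater than $1-1/M$.
\end{enumerate}

Condition (a) fails with probability at most $M^4e^{-b^2/2}=M^{-4}$. For the other two, let $z,z',z''$ be independent standard Normals. Given $y=z-z'$, the variable $z''-z$ is $\N(-y/2,3/2)$. Hence, for real $a$,
\begin{equation} \label{eq:mgf}
Ee^{(z-z')(a+z''-z)/3}=Ee^{ay/3-y^2/12}=\sqrt{3/4}\,e^{a^2/12},\qquad Ee^{-(z-z')^2/3}=\sqrt{3/7}.
\end{equation}

If $k'=k$ and $t<s\le t+d$, then $-\ell_{t,k}(z^{s,k})$ is a nonempty sum of squares, which is almost surely positive. In every other case of (b), $\ell_{t,k}(z^{s,k'})$ is a sum of $d-2$ independent terms. Each has one of the two forms in \eqref{eq:mgf}, with $a=0$. So (b) fails with probability at most $M^8(3/4)^{(d-2)/2}\le M^{-6}$.

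For (c), take $a=1$ and note that $\sqrt{3/4}\,e^{1/12}<e^{-0.06}$. The expected $\N(\one,I)$ probability of the complementary set is at most
\[
de^{-(b-1)^2/2}+M^4e^{-0.06(d-2)}\le M^{-3}+M^{-2}.
\]
By Markov's inequality, (c) fails with probability at most $M^{-2}+M^{-1}$. This proves the claim.

Now impose a cubic grid, and let $C_{t,k}$ be the closed grid cube containing $z^{t,k}$. The inequalities in (a)--(c) are strict. We can therefore fix $\tau>0$, and then the mesh, so small that with probability at least $1-2/M$:
\begin{itemize}
\item all the cubes lie in $[-b,b]^d$;
\item $\ell_{t,k}+\tau$ is positive on $C_{t,k}$ and negative on every other $C_{s,k'}$ with $s\ge t$;
\item $A_*=\{x\in[-b,b]^d:\max_{t,k}\ell_{t,k}(x)\le-2\tau\}$ has $\N(\one,I)$ probability greater than $1-1/M$.
\end{itemize}
Call a family of cubes good if it can arise in this way. There are finitely many good families. For each, fix one such choice of the functions $\ell_{t,k}$. For any other family, take the target to be $\N(\one,I)$.

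\paragraph{The target.}
Fix large $H$ and $\Lambda$ and a small $\zeta>0$, and let $\Omega=[-b,b]\times[-H,H]^{d-1}$. Given a good family, let $\psi_{t,k}$ be $\Lambda$ times the $\ell^1$ distance to $C_{t,k}$. This is a sum of functions of single coordinates. We apply Lemma~\ref{lem:glue} to the following list, in the order given.
\begin{enumerate}
\item For $\sigma=\pm1$, the set $\{x\in\Omega:\sigma x_2\ge4b\}$, with $\psi=0$ and $\ell=\sigma x_2-2b$.
\item For $\sigma=\pm1$ and integers $i$ in decreasing order, each nonempty set
\[
\left\{x\in\Omega:|x_2|\le b,\ \ \sigma x_d\ge4b,\ \ \tfrac im+\zeta\le x_1+\sigma x_d\le\tfrac{i+1}m-\zeta\right\},
\]
with $\psi=\psi_{d+1,\,i\bmod m}$ and $\ell=x_1+\sigma x_d-i/m$.
\item The cubes $C_{t,k}$ in increasing order of $t$, with $\psi=\psi_{t,k}$ and $\ell=\ell_{t,k}+\tau$. When $t=d+1$, we enlarge the set by letting $x_1$ range over $[-b,b]$, keeping the same $\psi$.
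\item The set $A_*$, with $\psi=-\sum_jx_j$.
\end{enumerate}
The sign conditions hold for item 1 by inspection. For item 2, nonempty sets have $i/m>2b$, while items 3 and 4 lie in $[-b,b]^d$. For item 3 they hold because the family is good and no $\ell_{d+1,k}$ depends on $x_1$.

We have $V\ge-\sum_jx_j$ with equality on $A_*$, which gives (i).

\paragraph{The output.}
Consider the following ideal evolution of a chain. Its first update is $\N(0,1)$. It then receives the label $k=\lfloor m(x_1+|x_d|)\rfloor\bmod m$. Each later update is a standard Normal conditioned on the grid interval that script $k$ uses for that update.

Given the starting points, the labels are independent of each other and of the scripts. Each value of a label has probability at most $m^{-1}\sup_y\sum_{i\in\mathbb Z}\varphi(y+i)\le2/m$. So the labels are distinct except with probability $1/M$. Given distinct labels, averaging over the scripts makes all later updates independent $\N(0,1)$ variables. Thus the ideal law is within $1/M$ of the law under the target $\N(0,I)$.

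For a good family, we couple each actual chain with its ideal version using \eqref{eq:steer}.
\begin{itemize}
\item Update $1$ uses item 1.
\item Updates $2,\dots,d-1$ use item 2.
\item Updates $d$ and $d+1$ use the enlarged $C_{d+1,k}$.
\item Each update $t$ with $d+1<t\le M$ uses $C_{t,k}$.
\end{itemize}
In every case $\ell$ does not depend on the coordinate being updated.

The first updates contribute an error of at most $2Me^{-b^2/2}=2M^{-7}$. There are three other sources of error: a starting point outside $[-H,H]^d$, a value of $x_1+|x_d|$ within $\zeta$ of a multiple of $1/m$, and mass that $e^{-x_j^2/2-\psi}$ leaves outside its grid interval. Their total tends to zero as $H,\Lambda\to\infty$ and $\zeta\to0$. So the coupling error can be made less than $1/M$. Adding $2/M$ for families that are not good proves (ii). \qed

\section{Proof of Theorem~\ref{thm:cert}} \label{app:cert}

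Throughout, $C$ denotes absolute constants that do not depend on $C_0$. We write $\mu(g)=\int g\,d\mu$. Marginals of log-concave functions are log-concave \citep{prekopa}. A log-concave probability density $p$ on $\R^k$ satisfies
\begin{equation} \label{eq:sqrt}
\int\sqrt{p\,\sup p}\le2^k,
\end{equation}
as we see by integrating $\sqrt{p(x)p(y)}\le p((x+y)/2)$ over $x$. If $k=1$ and $\xi\sim p$ has standard deviation $s$, then
\begin{equation} \label{eq:oned}
1/8\le s\sup p\le1\quad\text{and}\quad\Pr(|\xi-E\xi|>ts)\le e^{1-t}
\end{equation}
\citep[Lemmas 5.5 and 5.7]{lv}.

Let $Y_t$ be the state after $t$ updates. By \eqref{eq:sqrt}, $e^{\{U(Y_{t+1})-U(Y_t)\}/2}$ has conditional expectation at most $2$. Hence
\begin{equation} \label{eq:rise}
\Pr\left(U(Y_{t+k})-U(Y_t)>2k+2y\right)\le e^{-y}.
\end{equation}

Let $P_j$ be conditional expectation under $\pi$ given $x_{-j}$, and let $\Pi_j(dx,dy)=\pi(dx)P_j(x,dy)$. Define
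\[
\cE(u)=\sum_j\|u-P_ju\|_2^2=\frac12\sum_j\int\{u(x)-u(y)\}^2\,d\Pi_j ,
\]
where $\|\cdot\|_2$ is the $L^2(\pi)$ norm. For $s\ge0$ let
\[
\pi_s(x)=\min_{|y|_1\le s}\pi(x+y)=\min_{j,\pm}\pi(x\pm se_j),
\]
and let $\omega_s=1-\pi_s/\pi$ on $\sX$. Set $\pi_s=\pi$ for $s<0$.

The first lemma is the main estimate. Analyzing Gibbs updates through a triangular transport map is an idea of \citet{alz}. The functions $\pi_s$ replace their smoothness assumption.

\begin{lemma} \label{lem:static}
Let $\pi$ be log-concave and supported in a cube of side $D\ge1$. Let $\mu=f\pi$ be a probability measure with $f\le e^A$, where $A\ge1$. Put $\Theta=(A+dD^2)\{\cE(\sqrt f)+de^{-A}\}$. If $\mu(\omega_2)\le1/100$, then $\|\mu-\pi\|\le12\sqrt\Theta$.
\end{lemma}

\begin{proof}
\textit{Smoothing.} The function $\max_{j,\pm}U(x\pm se_j)$ is convex in $(x,s)$ and even in $s$. It follows that $\pi_s(x)$ is log-concave on $\R^d\times\R$. Therefore so is
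\[
p_s(x)=\int_s^{s+1}\pi_t(x)\,dt.
\]
Write $p=p_0$ and $Z_s=\int p_s$. Then $p_{-1}=\pi$, $\pi_1\le p\le\pi$ and $p_1\ge\pi_2$.

For almost every $x\in\sX$, the derivative of $p_s(x)$ at $s=0$ is $-\omega_1(x)\pi(x)$. Since $p(x+y)\ge p_{|y|_1}(x)$, the function $p$ is Lipschitz on $\R^d$, and $|\partial_jp|\le\omega_1\pi$ almost everywhere. Concavity gives, for almost every $x\in\sX$ and all $y$ and $s$,
\begin{equation} \label{eq:tangent}
\log p_s(y)\le\log p(x)+\frac{\langle\nabla p(x),y-x\rangle-s\,\omega_1(x)\pi(x)}{p(x)}.
\end{equation}

\textit{Transport.} Put $Z=\int fp$, and let $\nu$ have density $fp/Z$. Then $\|\mu-\nu\|\le1-Z\le\mu(\omega_1)$. We show, without using the hypothesis on $\mu(\omega_2)$, that for $s=\pm1$ with $Z_s>0$,
\begin{equation} \label{eq:key}
Z\,\KL(\nu\,|\,\pi)+(s-\tfrac12)\,\mu(\omega_1)\le\log(1/Z_s)+4\Theta .
\end{equation}

Let $F$ be the Knothe map from $\nu$ to $p_s/Z_s$. Its component $F_j$ depends on $x_1,\dots,x_j$, and in $x_j$ it is the increasing rearrangement between the corresponding conditional laws. Where these laws are undefined, set $F_j=x_j$. Write $F_j'=\partial_jF_j$ and $v_j=F_j-x_j$, so that $|v_j|\le D$ on the cube. The almost everywhere Jacobian identity for monotone maps \citep[Theorem 4.4]{mccann}, applied in each coordinate, gives
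\[
fp/Z=\{p_s(F)/Z_s\}\prod_jF_j'\qquad\nu\text{-almost everywhere}.
\]

Let $u=\sqrt f$, $c_j=(P_ju+e^{-A/2})^2$ and $\phi(f,c)=f\log(f/c)-f+c$. Take logarithms in the identity, apply \eqref{eq:tangent}, and multiply by $fp$. Using $f\log F_j'\le\phi(f,c_j)+c_j(F_j'-1)$ and integrating, we obtain
\[
\int fp\log\frac fZ+s\,\mu(\omega_1)\le\log\frac1{Z_s}+\sum_j\int\left\{\phi(f,c_j)\,p+c_j(F_j'-1)\,p+fv_j\,\partial_jp\right\}.
\]
The first integral is at least $Z\,\KL(\nu\,|\,\pi)$, since $p\le\pi$.

Along a line in direction $j$, the function $c_j$ is constant and $F_j$ is nondecreasing, so the singular part of its derivative is nonnegative. Integration by parts therefore gives $\int c_j(F_j'-1)p\le-\int c_jv_j\partial_jp$. Thus the sum over $j$ is at most
\[
\sum_j\int\left\{\phi(f,c_j)+D\,|f-c_j|\,\omega_1\right\}d\pi .
\]
Let $\kappa=\sum_j\|u-\sqrt{c_j}\|_2^2=\cE(u)+de^{-A}$. We use $f/c_j\le e^{2A}$ and the elementary inequalities
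\[
\phi(f,c)\le\{2+\log_+(f/c)\}(u-\sqrt c)^2,\qquad|f-c|\le(u-\sqrt c)^2+2u\,|u-\sqrt c|.
\]
By the Cauchy--Schwarz inequality, the sum is at most
\[
(2+2A+D)\kappa+2D\sqrt{d\kappa\,\mu(\omega_1)}\le4\Theta+\tfrac12\mu(\omega_1).
\]
This proves \eqref{eq:key}.

\textit{Conclusion.} We may assume $\Theta\le1/100$. Take $s=-1$ in \eqref{eq:key}. Since $Z_{-1}=1$ and $\omega_1\le\omega_2$, we get $\KL(\nu\,|\,\pi)\le0.056$. Pinsker's inequality gives $\|\mu-\pi\|\le0.18$. Hence $\pi(\omega_2)\le1/5$, and so $Z_1\ge4/5$.

Let $m$ be a median of $u$ under $\pi$, and let $h$ be $(u-m)_+$ or $(u-m)_-$. We claim that $\|h\|_2^2\le32\Theta$. This is clear if $\|h\|_2^2\le e^{-A}$. Otherwise apply \eqref{eq:key}, with $s=1$, to the density $h^2/\|h\|_2^2$ and with $2A$ in place of $A$.

This density vanishes on a set of $\pi$-probability at least $1/2$. So its relative entropy term is at least $Z\log2$, and the left side of \eqref{eq:key} is at least $Z/2+(1-Z)/2=1/2$. Since $\cE(h)\le\cE(u)$ and $h^2\le e^A$, the right side is at most $\log(5/4)+8\Theta/\|h\|_2^2$. The claim follows. Therefore $\text{Var}_\pi(u)\le64\Theta$, and
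\[
\|\mu-\pi\|\le\frac12\iint|u(x)^2-u(y)^2|\,\pi(dx)\,\pi(dy)\le\sqrt{2\,\text{Var}_\pi(u)}\le12\sqrt\Theta. \qedhere
\]
\end{proof}

The next lemma supplies these hypotheses from the path. We will apply it to the law of the chain given a large error, a device familiar from large deviations \citep{csiszar}.

\begin{lemma} \label{lem:path}
Let $\mathbb P$ be the law of $n$ iterations started from a log-concave $\pi$, and let $\mathbb Q\le e^A\mathbb P$ be a probability measure. Let $\mu=f\pi$ be the average of the $\mathbb Q$-laws of the states at which these iterations begin. Let $\kappa n$ be the $\mathbb Q$-expected number of updates that move by less than $1$. Then $f\le e^A$,
\[
\cE(\sqrt f)\le36d^2A/n\qquad\text{and}\qquad\mu(\omega_2)\le144\kappa+Cd^2A/n .
\]
\end{lemma}

\begin{proof}
Under $\mathbb Q$, let $u_t^2\le e^A$ be the density of $Y_t$ with respect to $\pi$. Let $q_t^2$ be the density of $(Y_{t-1},Y_t)$ with respect to $\Pi_j$, where $j$ is the coordinate changed by update $t$. The chain rule for $\KL(\mathbb Q\,|\,\mathbb P)\le A$ and Jensen's inequality give
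\[
\sum_t\KL\left(q_t^2\,\Pi_j\,\big|\,u_{t-1}^2(x)\,\Pi_j\right)\le A .
\]
Reading the path backwards gives the same bound with $u_t^2(y)$ in place of $u_{t-1}^2(x)$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. So, with norms in $L^2(\Pi_j)$,
\[
\gamma_t=\|q_t-u_{t-1}(x)\|_2+\|q_t-u_t(y)\|_2\qquad\text{satisfies}\qquad\sum_t\gamma_t^2\le4A .
\]
Under $\Pi_j$ the two points are independent given their common line. Hence
\[
\gamma_t^2\ge\|u_{t-1}-P_ju_{t-1}\|_2^2+\|u_t-P_ju_t\|_2^2+\|P_j(u_{t-1}-u_t)\|_2^2\ge\tfrac12\|u_{t-1}-u_t\|_2^2 .
\]

Fix one iteration. Let $u^2$ be the density at its beginning, and let $\Gamma$ be the sum of $\gamma_t^2$ over its updates. For each of these updates, the triangle inequality gives in turn
\[
\|u-u_{t-1}\|_2\le\sqrt{2d\Gamma},\qquad\|u-P_ju\|_2\le3\sqrt{d\Gamma},\qquad\|q_t-P_ju\|_2\le6\sqrt{d\Gamma}.
\]
Thus $\cE(u)\le9d^2\Gamma$. Since $f\mapsto\cE(\sqrt f)$ is convex, averaging over iterations gives the first bound.

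For the second, put $w_j=1-\min_\pm\pi(x\pm2e_j)/\pi(x)\in[0,1]$, so that $\omega_2\le\sum_jw_j$. On a line in direction $j$, let $h$ be the supremum of the conditional density. Let $\chi_j$ be the probability that two independent draws from this density differ by less than $1$.

Unimodality gives $P_jw_j\le\min(1,4h)$. By \eqref{eq:oned} and Chebyshev's inequality, some interval of length $4/h$ has probability at least $3/4$. Cutting it into $\lceil4/h\rceil$ equal parts shows that $\chi_j\ge(9/16)/\lceil4/h\rceil\ge\min(1,h)/9$. So $P_jw_j\le36\chi_j$, and
\[
\int u^2w_j\,d\pi\le72\int(P_ju)^2\chi_j\,d\pi+18d\Gamma\le144\,\mathbb Q(|Y_t-Y_{t-1}|<1)+Cd\Gamma .
\]
Sum over $j$ and average over iterations.
\end{proof}

The last lemma excludes mass far from the path. We write $tB$ for the dilation of a box $B$ about its center.

\begin{lemma} \label{lem:tail}
Let $\nu$ have a log-concave density and let $B$ be a box with $\nu(B)\ge(1-\beta)\nu(3B)>0$, where $\beta\le1/20$. Then $\nu(B)\ge0.9$ and $\nu(3B)\ge1-2\beta^2$.
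\end{lemma}

\begin{proof}
Since $\frac12B+\frac12(3B)^c\subset B^c$, every log-concave probability measure $\nu'$ satisfies $\nu'(B)\,\nu'((3B)^c)\le\nu'(B^c)^2$ \citep{borell}. If $\nu(B)<0.9$, choose $t>1$ so that $\nu'=\nu(\,\cdot\mid tB)$ has $\nu'(B)=0.9$. Then $\nu'(3B)\ge89/90$, so $\nu(B)/\nu(3B)\le81/89$. This is a contradiction.

Hence $y=\nu(B^c)\le0.1$ and $\nu((3B)^c)\le y^2/0.9\le y/9$. It follows that $y\le\beta+y/9$, and so $\nu((3B)^c)\le2\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
\textit{Reduction.} Fix integers $\rho\ge1$ and $w\ge0$, and put $\beta=d\rho(w+d\log n)/\sqrt n$. Consider the event
\[
E_{\rho,w}=\{\eta_n<\infty,\ \lceil1/r_n\rceil=\rho,\ \lceil W_n\rceil=w\}.
\]
On it $r_n<2$, so $\beta\le6\eta_n/C_0\le6/C_0$. By taking $C_0$ large, we may assume that $\beta$ is small, $n$ is large, and $d,\rho,w<n$. In particular there are at most $n^2$ pairs to consider.

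Rescale the coordinates so that every $R_j=\rho$. Then $3B$ is a cube of side $D=6\rho$. Put
\[
u_0=U(X^{(0)}),\qquad a=w+2d+20\log n,\qquad S_0=B\cap\{U\ge u_0-a\}.
\]
Let $G$ be the event that:
\begin{itemize}
\item $Y_t\in S_0$ for all $t\le nd$;
\item $U(Y_t)\le u_0+a$ and $|Y_t-Y_{t-1}|\ge1/n$ for $1\le t\le d$;
\item fewer than $n/20000$ updates move by less than $1$.
\end{itemize}
Apply \eqref{eq:rise} from each $Y_t$ to the end of its iteration, and from $Y_0$ to each of $Y_1,\dots,Y_d$. This shows that $E_{\rho,w}\subset G$ outside one event of probability at most $2n^{-8}$, common to all pairs. It therefore suffices to show that $G$ and an error greater than $C\beta$ (or $C\beta R_j$ for a mean) occur together with probability at most $2n^{-6}$.

\textit{A truncated target.} Let $U^*=\max(U,u_0-3a)$ on $3B$ and $U^*=\infty$ elsewhere. Let $\pi^*\propto e^{-U^*}$, and let $\Pr^*$ refer to its Gibbs sampler started at $X^{(0)}$. We have $U^*\ge U$ with equality on $S_0$. So at points of $S_0$, the conditional densities of $\pi^*$ are at least those of $\pi$. Hence $\Pr(S)\le\Pr^*(S)$ for every event $S\subset G$ determined by the first $n$ iterations.

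On $G$, consider an update $t\le d$. By convexity, $U^*\le U^*(Y_t)+1$ on a segment of length $1/(2an)$ from $Y_t$ towards $Y_{t-1}$. The conditional density at $Y_t$ is therefore at most $6an$. Also $\pi^*(Y_d)\ge e^{-4a}D^{-d}$. So at values allowed by $G$, the $\Pr^*$-density of $X^{(1)}$ with respect to $\pi^*$ is at most $(6anD)^de^{4a}$. Define $A$ by
\[
e^A=n^6(6anD)^de^{4a},\qquad\text{so that}\qquad d\log n\le A\le C(w+d\log n).
\]

Suppose $S\subset G$ has $\Pr(S)\ge n^{-6}$. Run one more iteration, and let $\mathbb Q$ be the law of $(X^{(1)},\dots,X^{(n+1)})$ under $\Pr^*(\,\cdot\mid S)$. Lemma~\ref{lem:path} applies to $\pi^*$, with $\kappa\le1/20000+d/n$. The resulting measure $\mu$ satisfies $\mu(g)=E^*(\bar g_n\mid S)$ and $\mu(S_0)=1$. Since $\beta$ is small, $\mu(\omega_2)\le1/100$. Lemma~\ref{lem:static} now gives
\begin{equation} \label{eq:close}
\|\mu-\pi^*\|\le CdDA/\sqrt n\le C\beta .
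\end{equation}

\textit{Removing the truncation.} Let $\bar\pi$ be the log-concave law on $\R^{d+1}$ with density proportional to $e^{-u}I(u>U(x))$. Its $x$-marginal is $\pi$. Given $H=3B\times(u_0-3a,\infty)$, its $x$-marginal is $\pi^*$. Let $\bar B=B\times(u_0-a,u_0+a)$, so that $3\bar B\subset H$.

By \eqref{eq:sqrt}, $\bar\pi(u\ge u_0+a\mid H)\le2^{d+1}e^{-a/2}\le2n^{-10}$. By \eqref{eq:close}, $\pi^*(S_0)\ge1-C\beta$. Together these give $\bar\pi(\bar B\mid H)\ge1-C\beta$. Lemma~\ref{lem:tail} then gives $\pi(B)\ge0.9$ and $\bar\pi(H)\ge1-C\beta^2$.

Thus $\pi^*\le(1+C\beta^2)\pi$, and $\lambda_j\le3R_j$ by \eqref{eq:oned}. The Cauchy--Schwarz inequality gives $|\pi^*(x_j)-\theta_j|\le C\beta\lambda_j$. With \eqref{eq:close}, we conclude that
\[
|E^*(\bar g_n\mid S)-E_\pi g|\le C_1\beta\qquad\text{and}\qquad|E^*(\bar X_{n,j}\mid S)-\theta_j|\le C_1\beta R_j
\]
for an absolute constant $C_1$. The first inequality is impossible for $S=G\cap\{\pm(\bar g_n-E_\pi g)>C_1\beta\}$. So both of these events have probability less than $n^{-6}$. The same argument applies to the means. Taking $C_0\ge6C_1$ completes the proof.
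\end{proof}

\section{Proofs of Theorem~\ref{thm:rule} and Proposition~\ref{prop:upper}} \label{app:rule}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
\textit{Validity.} In each stage $k\ge1$, condition on the past. Apply Theorem~\ref{thm:cert} to the $d$ means and to the $d$ indicators of $|x_j-\theta_j|>3\lambda_j$. All of these bounds hold except with probability $\sum_{k\ge1}2dn_k^{-3}\le\delta/2$. When they hold, the reported intervals cover.

At termination $Q_{k,j}\le2R_j$, so $\eta_{n_k}\le\epsilon/6\le1/12$. The fraction of draws more than $3\lambda_j$ from $\theta_j$ is then at most $1/9+1/12<1/4$. Hence $Q_{k,j}\le6\lambda_j$, and the width of $C_j$ is at most $\epsilon\lambda_j$.

\textit{Cost.} Consider a stage of $n\ge CN\log^{10}N$ iterations started from $\pi$, and put $\tau=10^{-5}\gamma/K$. By \eqref{eq:sqrt} and \eqref{eq:oned}, except with probability $2/n$,
\[
W_n\le2d+2\log n\qquad\text{and}\qquad|X^{(i)}_j-\theta_j|\le5\lambda_j\log n\ \text{ for all }i,j .
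\]
Call a jump in coordinate $j$ short if it is less than $\tau\lambda_j$. By \eqref{eq:oned}, the expected number of short jumps in an iteration is at most $2\tau K$. So except with probability $\gamma/2$, there are none in the first iteration and fewer than $n/20000$ in all.

On these events, every box with $|c_j-\theta_j|\le3\lambda_j$ and $\lambda_j/5\le R_j/\log^2n\le6\lambda_j$ contains the draws and has $r_n\ge\tau/(6\log^2n)$. It therefore gives
\begin{equation} \label{eq:small}
\eta_n\le\frac{Cd^2K\log^3n}{\gamma\sqrt n}\le\frac{\epsilon}{360\log^2n}.
\end{equation}
Apply Theorem~\ref{thm:cert} with the deterministic box $c_j=\theta_j$, $R_j=\lambda_j\log^2n$. Use the indicators above, and those of $x_j$ lying below its $0.4$ and $0.6$ quantiles. These two quantiles are at least $\lambda_j/5$ apart, by \eqref{eq:oned}. Outside a further event of probability $3dn^{-3}$, each sample median is within $3\lambda_j$ of $\theta_j$, and each interquartile range lies in $[\lambda_j/5,6\lambda_j]$.

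Call the stage regular if all of this holds, which has probability at least $1-\gamma$. If two consecutive stages are regular, \eqref{eq:small} implies \eqref{eq:rule} in the second. Take the first stage that is long enough and begins after $t_\gamma$ iterations. It and its successor are both regular with probability at least $1-3\gamma$. Since the lengths double, the stated bound follows.

\textit{Termination.} By \eqref{eq:oned}, $E_\pi[1/s_j]\le8\int\sup_{x_j}\pi\,dx_{-j}$. This is finite because log-concave densities decay exponentially, so $K<\infty$. The support is open and connected and the line integrals of $\pi$ are bounded, so the sampler is irreducible and aperiodic \citep{rs}. Its kernel has a density, so it is Harris ergodic \citep[Corollary 1]{tierney}. Thus $t_\gamma<\infty$ for all $\gamma>0$, and letting $\gamma\to0$ shows that $T<\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
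In a stage of $n$ iterations, let $m=\lfloor n^{1/8}\rfloor$ and $b=2dm+20\log n$. Set $W_n'=2mb$ if the convex hull of $X^{(1)},\dots,X^{(m)}$ contains the box with center $X^{(0)}$ and half-widths $R_j/m$. Otherwise set $W_n'=\infty$. The rule \eqref{eq:rule} with $W_n'$ in place of $W_n$ is draw-based.

By \eqref{eq:rise} and convexity, $U\le U(X^{(0)})+b$ on the hull, except with probability $n^{-9}$. If $W_n'<\infty$ and $X^{(0)},y\in B$, then the hull contains $X^{(0)}-(y-X^{(0)})/(2m)$. Convexity now gives $U(y)\ge U(X^{(0)})-2mb$. So $W_n\le W_n'$ whenever the draws stay in $B$. The added failure probabilities sum to less than $\delta/2$, and the rule is uniformly valid.

On $\N(0,I)$, the draws are independent standard Normal vectors. For any unit vector $v$, a draw is within $\sqrt d/2$ of $4\sqrt d\,v$ with probability at least $e^{-12d}$. The unit sphere has a $1/8$-net of at most $17^d$ points. So if $m\ge e^{20d}$, the hull contains the ball of radius $3\sqrt d$ about the origin with probability at least $0.99$. In addition, $|X^{(0)}|\le2\sqrt d$ with probability at least $3/4$.

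Take $\gamma=1/20$ and two consecutive regular stages of length at least $e^{Cd}\epsilon^{-5}$. In the second, $R_j/m\le1$, so these two events imply $W_n'\le Cdn^{1/4}$. The modified $\eta_n$ is then at most $Cd^3n^{-1/4}\log^2n\le\epsilon/(360\log^2n)$, and the rule stops. All of this has probability at least $1-0.26-3\gamma>1/2$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ascolani et~al.(2024)]{alz} Ascolani, F., Lavenant, H., and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem[Asmussen et~al.(1992)]{agt} Asmussen, S., Glynn, P.~W., and Thorisson, H. (1992). Stationarity detection in the initial transient problem. \textit{ACM Trans. Model. Comput. Simul.}, 2:130--157.

\bibitem[B\'ar\'any and F\"uredi(1988)]{bf} B\'ar\'any, I. and F\"uredi, Z. (1988). On the shape of the convex hull of random points. \textit{Probab. Theory Related Fields}, 77:231--240.

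\bibitem[Bhatnagar et~al.(2011)]{bbm} Bhatnagar, N., Bogdanov, A., and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. In \textit{Proc. APPROX/RANDOM}.

\bibitem[Blanchet et~al.(2026)]{bgy} Blanchet, J., Glynn, P., and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

\bibitem[Bolte and Pauwels(2022)]{bp} Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. \textit{Math. Program.}, 195:553--603.

\bibitem[Borell(1974)]{borell} Borell, C. (1974). Convex measures on locally convex spaces. \textit{Ark. Mat.}, 12:239--252.

\bibitem[Brown(2026)]{brown} Brown, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

\bibitem[Flegal and Gong(2013)]{fg} Flegal, J.~M. and Gong, L. (2013). Relative fixed-width stopping rules for Markov chain Monte Carlo simulations. arXiv:1303.0238.

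\bibitem[Gelman and Rubin(1992)]{gr} Gelman, A. and Rubin, D.~B. (1992). Inference from iterative simulation using multiple sequences. \textit{Statist. Sci.}, 7:457--472.

\bibitem[Gilks and Wild(1992)]{gilks} Gilks, W.~R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. \textit{Appl. Statist.}, 41:337--348.

\bibitem[Glynn and Whitt(1992)]{gw} Glynn, P.~W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. \textit{Ann. Appl. Probab.}, 2:180--198.

\bibitem[Hsu et~al.(2017)]{hsu} Hsu, D., Kontorovich, A., Levin, D.~A., Peres, Y., and Szepesv\'ari, C. (2017). Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1708.07367.

\bibitem[Hu(2026)]{hu} Hu, J. (2026). Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722.

\bibitem[Jones et~al.(2006)]{jhcn} Jones, G.~L., Haran, M., Caffo, B.~S., and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. \textit{J. Amer. Statist. Assoc.}, 101:1537--1547.

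\bibitem[{\L}atuszy\'nski et~al.(2013)]{lmn} {\L}atuszy\'nski, K., Miasojedow, B., and Niemiro, W. (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. \textit{Bernoulli}, 19:2033--2066.

\bibitem[Lov\'asz and Vempala(2007)]{lv} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms}, 30:307--358.

\bibitem[McCann(1997)]{mccann} McCann, R.~J. (1997). A convexity principle for interacting gases. \textit{Adv. Math.}, 128:153--179.

\bibitem[Narayanan et~al.(2023)]{nrs} Narayanan, H., Rajaraman, A., and Srivastava, P. (2023). Sampling from convex sets with a cold start using multiscale decompositions. In \textit{Proc. STOC}.

\bibitem[Pengel et~al.(2024)]{pyz} Pengel, A., Yang, J., and Zhou, Z. (2024). Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.

\bibitem[Pr\'ekopa(1973)]{prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)}, 34:335--343.

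\bibitem[Roberts and Smith(1994)]{rs} Roberts, G.~O. and Smith, A.~F.~M. (1994). Simple conditions for the convergence of the Gibbs sampler and Metropolis-Hastings algorithms. \textit{Stochastic Process. Appl.}, 49:207--216.

\bibitem[Smola(2026)]{smola} Smola, D.~M. (2026). MCMC can see can't see. arXiv:2610.20020.

\bibitem[Tierney(1994)]{tierney} Tierney, L. (1994). Markov chains for exploring posterior distributions. \textit{Ann. Statist.}, 22:1701--1762.

\bibitem[Vats et~al.(2019)]{vfj} Vats, D., Flegal, J.~M., and Jones, G.~L. (2019). Multivariate output analysis for Markov chain Monte Carlo. \textit{Biometrika}, 106:321--337.

\end{thebibliography}

\end{document}
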